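\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{Example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\oG}{\overline{G}}
\newcommand{\og}{\overline{g}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\stitle}[1]{\medskip\noindent\textbf{#1}}

\title{Explanation-Assisted PAC Learnability\\ via Random Representatives}
\author{Claude}
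\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many graph classification tasks, a small subgraph, called the explanation,
nearly determines the label. Zheng et al.\ (2024) bound the sample complexity of
learning from explained examples by
$O((d\log^2 d+\ln(1/\delta))/\epsilon^2)$, where $d$ is the VC dimension measured
on graphs with distinct explanations. This work gives a one-page proof of their
theorem. One random graph is chosen to represent each explanation, in such a way
that the representatives are independent of the explanations observed in
training. Conditioning on the representatives leaves an ordinary i.i.d.\ problem
of VC dimension at most $d$, and Jensen's inequality carries the textbook bound
for that problem back to the learner. The argument applies to the original
learning rule, tolerates more label noise, and removes the factor $\log^2 d$.
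\end{abstract}

\section{Introduction}
\label{sec:intro}

The label of a graph is often decided by a motif, such as a functional group in a
molecule. A learner that is shown this motif along with a training graph can reuse
the label whenever the motif appears again. \citet{zheng2024} formalize this as
explanation-assisted empirical risk minimization (EA-ERM), which copies a training
label when it recognizes an explanation and follows ordinary ERM otherwise. Their
main theorem, \emph{Sample Complexity of Explainable Tasks}, states that if two
graphs with a common explanation have different labels with probability at most
$\zeta\le\epsilon/32$, then
\begin{equation}
\label{eq:source}
m_{EA}(\epsilon,\delta,\zeta;\cH,\Psi)
=O\Big(\frac{d}{\epsilon^2}\log^2 d+\frac{1}{\epsilon^2}\ln\frac1\delta\Big).
\end{equation}
Here $d$ is the size of the largest set of graphs that have distinct explanations
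and are shattered by the hypothesis class $\cH$.

The difficulty is that a sample may contain many graphs with the same explanation,
and $\cH$ may shatter all of them. Uniform convergence over $\cH$ can therefore
fail even when $d=1$. Following the analysis of transformation invariances by
\citet{shao2022}, the proof of \citet{zheng2024} draws a second sample, sorts the
explanations by frequency, and splits them at multiplicity $\log^2 m$. Frequent
explanations are treated by counting subsets, and rare ones by Sauer's lemma in
dimension $d\log^2 m$. That proof ends with the sufficient condition
\begin{equation}
\label{eq:sourcecond}
m\gtrsim \epsilon^{-2}\big(d\log^2(m)\ln(2em/d)+\ln(8/\delta)\big),
\end{equation}
which contains powers of $\log(1/\epsilon)$ that do not appear in
\eqref{eq:source}.

We remove the repetitions instead of counting them. In the analysis, all graphs
that share an explanation are replaced by a single random one. No distinction
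between frequent and rare explanations is then needed. The contributions of this
paper are:
\begin{itemize}[itemsep=1.5pt,topsep=2pt,leftmargin=*]
\item To construct representatives that are taken from the training set whenever
possible, yet are independent of the training explanations.
(Proposition~\ref{prop:rep})
\item To deduce \eqref{eq:source} in two short steps, with $d$ in place of
$d\log^2 d$ and with $\zeta\le\epsilon/4$ in place of $\zeta\le\epsilon/32$.
(Theorem~\ref{th:main})
\item To note that the same argument removes the logarithmic factors from the
agnostic bound of \citet{shao2022}. (Section~\ref{sec:scope})
\end{itemize}
No result from either paper is used in the proof. Its only tools are the bounded
differences inequality and the ordinary VC inequality for i.i.d.\ samples.

\section{Preliminaries}
\label{sec:pre}

We recall the model of \citet{zheng2024} and state the two tools.

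\subsection{Graph Classification}

A classification problem is the law $P_G$ of a labeled graph $G=(\oG,Y)$, where
$\oG$ is the unlabeled graph and $Y$ lies in a finite set $\cY$. A classifier $f$
has error $\err(f)\triangleq P(f(\oG)\ne Y)$. For a randomized classifier, this
probability includes its random choices. A hypothesis class $\cH$ is a nonempty
set of deterministic classifiers. The training set $\cT=(G_1,\dots,G_m)$ consists
of independent copies $G_i=(\oG_i,Y_i)$ of $G$. As is customary, all events and
suprema below are assumed to be measurable.

\subsection{Explanations and Invariance}

An explanation function $\Psi$ assigns to every graph $\og$ a subgraph
$\Psi(\og)\subseteq\og$. The standing assumption of \citet{zheng2024}, their
Condition~1, is that $\Psi(\og)\subseteq\og'$ implies $\Psi(\og')=\Psi(\og)$. The
converse is automatic, so
\begin{equation}
\label{eq:cond}
\Psi(\og)\subseteq\og'\iff\Psi(\og')=\Psi(\og).
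\end{equation}
Write $Z\triangleq\Psi(\oG)$ and $Z_i\triangleq\Psi(\oG_i)$. An explanation is a
finite set of vertices and edges, and as in that paper $Z$ is a discrete random
variable. Let $p_z\triangleq P(Z=z)$ and $\cZ\triangleq\{z:p_z>0\}$. For
$z\in\cZ$, let $P_z$ be the law of $G$ given $Z=z$.

\begin{definition}[\textbf{Perturbation Invariance}]
\label{def:inv}
For $z\in\cZ$, let $Y'_z$ and $Y''_z$ be the labels of two independent draws from
$P_z$. The problem $P_G$ is $(\Psi,\zeta)$-invariant if
$\sum_{z\in\cZ}p_z\,P(Y'_z\ne Y''_z)\le\zeta$.
\end{definition}

Equivalently,
\begin{equation}
\label{eq:a}
\E\,a(G)\le\zeta,\qquad\text{where}\qquad
a(\og,y)\triangleq P\big(Y\ne y\mid Z=\Psi(\og)\big).
\end{equation}
The quantity $a(\og,y)$ is the error incurred by copying the label $y$ to all
graphs with the explanation of $\og$.

\subsection{Learning with Explanations}

\begin{definition}[\textbf{Explanation-Assisted Sample Complexity}]
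An explanation-assisted rule receives $\cT$ and $Z_1,\dots,Z_m$, and returns a
classifier $\tf$, not necessarily in $\cH$. We write
$m_{EA}(\epsilon,\delta,\zeta;\cH,\Psi)$ for the least $m$ at which some such rule
guarantees, on every $(\Psi,\zeta)$-invariant problem, that
$\err(\tf)\le\inf_{f\in\cH}\err(f)+\epsilon$ with probability at least $1-\delta$
over $\cT$.
\end{definition}

\subsection{Two Classical Inequalities}

\begin{fact}[\textbf{Bounded Differences}; \citealp{mcdiarmid1989}]
\label{fact:bd}
Let $F$ be a function of $m$ independent random variables that changes by at most
$c$ when any one of them is changed. Then
$\E\,e^{\lambda(F-\E F)}\le e^{\lambda^2mc^2/8}$ for every $\lambda>0$.
\end{fact}

\begin{fact}[\textbf{VC Inequality}; \citealp{vapnik1971,dudley1978}]
\label{fact:vc}
Let $W_1,\dots,W_m$ be i.i.d., and let $\mathcal{F}$ be a nonempty class of
$\{0,1\}$-valued functions whose restriction to $\{W_1,\dots,W_m\}$ almost surely
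has VC dimension at most $d$. Then, for a universal constant $C$,
\[
\E\sup_{h\in\mathcal{F}}\Big(\E\,h(W_1)-\frac1m\sum_{i=1}^m h(W_i)\Big)
\le C\sqrt{d/m}.
\]
\end{fact}

Both are textbook results \citep[Chapters 2--4]{devroye2001}. For completeness,
Appendix~\ref{app:vc} recalls how Fact~\ref{fact:vc} follows from Sauer's lemma.

\section{PAC Learnability via Random Representatives}
\label{sec:pac}

This section presents the learning rule, the dimension that governs it, and the
reduction to an i.i.d.\ problem. Let $I_z\triangleq\{i\in[m]:Z_i=z\}$. Call an
explanation $z$ \emph{seen} if $I_z\neq\emptyset$, and \emph{unseen} otherwise.

\begin{definition}[\textbf{EA-ERM}]
\label{def:eaerm}
Let $\hf\in\cH$ minimize the number of errors on $\cT$. On an input $\og$ with
explanation $z$, the classifier $\tf$ outputs $\hf(\og)$ if $z$ is unseen. If $z$
is seen, the \emph{randomized version} outputs $Y_i$ for a uniformly random
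$i\in I_z$, and the \emph{deterministic version} outputs a most frequent label
among $(Y_i)_{i\in I_z}$. All ties are broken by arbitrary fixed rules.
\end{definition}

By \eqref{eq:cond}, $I_z=\{i:Z_i\subseteq\og\}$, so the rule needs the
explanations of the training graphs only. The randomized version is the rule of
\citet{zheng2024}, with labels counted according to their multiplicity. The
deterministic version is included so that the bound on $m_{EA}$ does not depend on
allowing randomized classifiers.

\begin{definition}[\textbf{Explanation-Assisted VC Dimension}]
\label{def:dim}
$VC_{EA}(\cH,\Psi)$ is the supremum of all $k$ for which there are labeled graphs
$(\og_1,y_1),\dots,(\og_k,y_k)$ with distinct explanations such that the error
vector $(\one(f(\og_j)\ne y_j))_{j\in[k]}$ takes all $2^k$ values as $f$ ranges
over $\cH$.
\end{definition}

For binary labels, realizing all error vectors is the same as realizing all
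labelings, so this is exactly the dimension in \eqref{eq:source}. Larger label
sets are discussed in Section~\ref{sec:scope}.

The dimension constrains $\cH$ on any collection that has one graph per
explanation. We choose such a collection at random. It is used only in the
analysis.

\begin{proposition}[\textbf{Random Representatives}]
\label{prop:rep}
Given $\cT$, choose a labeled graph $R_z$ independently for each $z\in\cZ$ as
follows. If $z$ is seen, let $R_z=G_{J_z}$ with $J_z$ uniform on $I_z$. If $z$ is
unseen, draw $R_z$ afresh from $P_z$. Then $R=(R_z)_{z\in\cZ}$ is independent of
$(Z_1,\dots,Z_m)$.
\end{proposition}

See Appendix~\ref{app:rep} for the proof.

The representatives can be viewed in two ways. Given $\cT$, averaging over $R$
recovers the training error and bounds the test error of EA-ERM. Given $R$, the
explanations $Z_i$ are an i.i.d.\ sample from a domain on which the errors of
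$\cH$ have VC dimension at most $VC_{EA}(\cH,\Psi)$. These are the two steps in
the proof of the main theorem.

\begin{theorem}[\textbf{Sample Complexity of EA-ERM}]
\label{th:main}
Let $\epsilon,\delta\in(0,1)$, $m\ge1$, and $d\triangleq VC_{EA}(\cH,\Psi)<\infty$.
On every $(\Psi,\zeta)$-invariant problem, either version of EA-ERM satisfies,
with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\err(\tf)\le\inf_{f\in\cH}\err(f)+2\zeta+C\sqrt{\frac dm}
+3\sqrt{\frac{2\ln(2/\delta)}{m}},
\end{equation}
where $C$ is the constant of Fact~\ref{fact:vc}. Consequently, for
$\zeta\le\epsilon/4$,
\begin{equation}
\label{eq:sc}
m_{EA}(\epsilon,\delta,\zeta;\cH,\Psi)
\le\Big\lceil\frac{16C^2d+288\ln(2/\delta)}{\epsilon^2}\Big\rceil .
\end{equation}
\end{theorem}

See Appendix~\ref{app:main} for the proof. In particular, \eqref{eq:source}
holds.\footnote{The implication is literal whenever $d\ge2$ or $\delta\le1/2$. For
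$d\le1$, the expression in \eqref{eq:source} vanishes as $\delta\to1$, so its
logarithms must be read, as usual, as being at least one. For $d=\infty$ there is
nothing to prove.}

\section{Label Sets and Other Invariances}
\label{sec:scope}

The remarks in this section are not needed for the proof of
Theorem~\ref{th:main}.

\stitle{More Than Two Labels.}
\citet{zheng2024} allow any finite $\cY$, define shattering as realizing every
labeling, and apply the binary form of Sauer's lemma. For $|\cY|>2$,
Definition~\ref{def:dim} reads shattering in terms of errors, as in the graph
dimension of \citet{natarajan1989}, and Theorem~\ref{th:main} holds with constants
independent of $\cY$. Requiring all $|\cY|^k$ labelings instead would make
\eqref{eq:source} false.

\begin{Example}
Let the graphs be the cycles of lengths $3,4,\dots$, each being its own
explanation, so that \eqref{eq:cond} holds. Let $\cY=\{0,1,2\}$, and let $\cH$
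consist of all $\{0,1\}$-valued classifiers. No graph can receive all three
labels, so the stricter dimension is zero. However, every problem labeled by a
member of $\cH$ is $(\Psi,0)$-invariant, and the explanations add no information.
Since $\cH$ is a binary class of infinite VC dimension, it is not PAC learnable.
\end{Example}

\stitle{Non-Discrete Explanations.}
If explanations carry real-valued features, the set $A$ of labeled graphs whose
explanation lies outside $\cZ$ may have positive probability. It suffices to let
these graphs represent themselves. Put $a=0$ on $A$ and $R_g=g$ for $g\in A$. Let
$W_i=G_i$ if $G_i\in A$, and $W_i=Z_i$ otherwise. In Appendix~\ref{app:proofs},
replace $Z_i$ by $W_i$, and sums against $p_z$ by integrals against the law of
$W_1$. The proof of Proposition~\ref{prop:rep} is unchanged. Step~1 holds because
a test graph in $A$ almost surely has an unseen explanation, and so is classified
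by $\hf$. Step~2 holds because distinct $W_i$ almost surely have distinct
explanations, which is all that Fact~\ref{fact:vc} requires.

\stitle{Transformation Invariances.}
The proof uses only that $\Psi$ partitions the inputs and that the learner can
recognize the parts containing training points. The orbits of a known group have
both properties, and labels that are constant on orbits give $\zeta=0$. In this
case, $d$ is the VC dimension across orbits of \citet{shao2022}, and EA-ERM is
their rule ERM-INV. Thus \eqref{eq:sc} improves the agnostic bound
$O((d\log^2(d/\epsilon)+\log(1/\delta))/\epsilon^2)$ in their Theorem~8. For
constant $\delta$, it matches the worst-case lower bound $\Omega(d/\epsilon^2)$ in
the same theorem.

\section{Additional Related Work}

\noindent\textbf{Agnostic Rates without Logarithmic Factors.}
Optimal agnostic rates have recently been proved for binary classes with the
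optimal dependence on the best error \citep{mathiasen2026}, for adversarially
robust learning \citep{hanneke2026}, and for partial concept classes
\citep{zou2026}. These works build a leave-one-out predictor, average it over
prefixes of the sample, and choose a threshold on held-out data. None of these
stages is needed here, since one call to ERM suffices. We know of no earlier proof
of \eqref{eq:source} other than the one in \citet{zheng2024}.

\stitle{Averaging Arguments.}
Writing a statistic as an average of simpler ones, and then bounding its
exponential moments by Jensen's inequality, is the method of
\citet{hoeffding1963} for $U$-statistics and for sampling without replacement. The
factor of two between a majority vote and a random voter is a standard observation
in PAC-Bayesian analysis. What we add is the choice of representatives that makes
Hoeffding's method applicable to EA-ERM.

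\section{Conclusion}

The sample complexity theorem of \citet{zheng2024} was derived from the ordinary
VC inequality by conditioning on one random representative per explanation. The
reduction does not depend on how often explanations repeat. As a result, the
separate treatment of frequent and rare explanations was avoided, together with
the logarithmic factors that it introduced.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:rep}}
\label{app:rep}

Condition on $Z_1,\dots,Z_m$ and on the indices $J_z$. The indices depend on $\cT$
only through the $Z_i$, so the $G_i$ are still independent, with laws $P_{Z_i}$.
Distinct seen explanations use distinct indices, and unseen ones use fresh draws.
Hence the conditional law of $R$ is $\bigotimes_{z\in\cZ}P_z$, whatever the values
of $Z_1,\dots,Z_m$. \qed

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

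For $f\in\cH$, define
\[
\ell_f(\og,y)\triangleq\one(f(\og)\ne y)+2a(\og,y)\in[0,3],
\qquad
L(f)\triangleq\frac1m\sum_{i=1}^m\ell_f(G_i).
\]
The term $2a$ does not depend on $f$, so $\hf$ minimizes $L$. By \eqref{eq:a},
$\E\,L(f)\le\err(f)+2\zeta$ for each fixed $f$. With $R$ as in
Proposition~\ref{prop:rep}, let
\[
\Delta\triangleq\sup_{f\in\cH}\Big(\sum_{z\in\cZ}p_z\,\ell_f(R_z)
-\frac1m\sum_{i=1}^m\ell_f(R_{Z_i})\Big).
\]

\stitle{Step 1: Conditioning on the training set.}
Fix $\cT$, and hence $\hf$. Let $e_z$ be the error of $\tf$ under $P_z$. If $z$ is
unseen, then $R_z$ is a fresh draw from $P_z$, so
$e_z=P(\hf\text{ misclassifies }R_z\mid\cT)$. If $z$ is seen, let $q_y$ be the
fraction of $i\in I_z$ with $Y_i\ne y$. When the test label is $y$, the randomized
version errs with probability $q_y$, and the deterministic version errs only if
$q_y\ge1/2$. Thus
\[
e_z\le2\sum_{y\in\cY}P_z(Y=y)\,q_y
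=\frac{2}{|I_z|}\sum_{i\in I_z}a(G_i)=\E[2a(R_z)\mid\cT].
\]
In both cases $e_z\le\E[\ell_{\hf}(R_z)\mid\cT]$. Moreover, for seen $z$, the
choice of $R_z$ gives
$|I_z|\,\E[\ell_{\hf}(R_z)\mid\cT]=\sum_{i\in I_z}\ell_{\hf}(G_i)$. Summing these
two relations over $z$, with weights $p_z$ and $1/m$ respectively, we obtain
\[
\err(\tf)\le\E\Big[\sum_{z\in\cZ}p_z\,\ell_{\hf}(R_z)\Bigm|\cT\Big],
\qquad
L(\hf)=\E\Big[\frac1m\sum_{i=1}^m\ell_{\hf}(R_{Z_i})\Bigm|\cT\Big].
\]
Subtracting gives
\begin{equation}
\label{eq:key}
\err(\tf)\le L(\hf)+\E[\Delta\mid\cT].
\end{equation}

\stitle{Step 2: Conditioning on the representatives.}
Fix $R$ instead. By Proposition~\ref{prop:rep}, the $Z_i$ are still i.i.d.\ with
law $(p_z)$. The $R_z$ have distinct explanations, so the functions
$z\mapsto\one(f\text{ misclassifies }R_z)$, $f\in\cH$, form a class of VC
dimension at most $d$. The term $2a$ adds to $\Delta$ a variable of mean zero that
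does not depend on $f$. Fact~\ref{fact:vc} therefore gives
$\E[\Delta\mid R]\le\mu\triangleq C\sqrt{d/m}$. With $R$ fixed, changing one $Z_i$
changes $\Delta$ by at most $3/m$. By Jensen's inequality, followed by
Fact~\ref{fact:bd} conditionally on $R$,
\[
\E\,e^{\lambda\E[\Delta\mid\cT]}\le\E\,e^{\lambda\Delta}
\le e^{\lambda\mu+9\lambda^2/(8m)},\qquad\lambda>0.
\]
Put $t\triangleq3\sqrt{\ln(2/\delta)/(2m)}$. Markov's inequality with
$\lambda=4mt/9$ yields
\[
P\big(\E[\Delta\mid\cT]>\mu+t\big)\le e^{-2mt^2/9}=\delta/2 .
\]

To finish, fix $f\in\cH$. Fact~\ref{fact:bd} and Markov's inequality likewise give
$P(L(f)>\err(f)+2\zeta+t)\le\delta/2$. Since $L(\hf)\le L(f)$, it follows from
\eqref{eq:key} that
\[
P\big(\err(\tf)>\err(f)+2\zeta+\mu+2t\big)\le\delta .
\]
These events increase as $\err(f)$ decreases to its infimum over $\cH$, which
proves \eqref{eq:main}. For $\zeta\le\epsilon/4$ and $m$ equal to the right side
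of \eqref{eq:sc}, we have $2\zeta\le\epsilon/2$, $\mu\le\epsilon/4$, and
$2t\le\epsilon/4$. This proves \eqref{eq:sc}. \qed

\section{The Classical VC Inequality}
\label{app:vc}

We recall the standard proof of Fact~\ref{fact:vc}, by symmetrization and the
packing and chaining arguments of \citet{dudley1978}. Nothing in this appendix is
new.

Let $W'_1,\dots,W'_m$ be an independent copy of the sample, let $\sigma$ be an
independent uniform element of $\{\pm1\}^m$, and let
$V=\{(h(W_i))_{i\in[m]}:h\in\mathcal{F}\}$. By Jensen's inequality and symmetry,
the expectation in Fact~\ref{fact:vc} is at most
\[
\E\sup_{h\in\mathcal{F}}\frac1m\sum_{i=1}^m\sigma_i\big(h(W'_i)-h(W_i)\big)
\le\frac2m\,\E\,M(V),
\qquad
M(U)\triangleq\E_\sigma\max_{u\in U}\langle\sigma,u\rangle .
\]
If all vectors in a finite set $U$ have squared norm at most $r$, then
$e^{\lambda M(U)}\le|U|e^{\lambda^2r/2}$ for all $\lambda>0$, and so
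\begin{equation}
\label{eq:max}
M(U)\le\sqrt{2r\ln|U|}.
\end{equation}

Fix the sample. For $k\ge0$, let $V_k$ be a maximal subset of $V$ with pairwise
Hamming distances greater than $2^{-k}m$. We claim that $\ln|V_k|\le2d(k+3)$.
Suppose $N=|V_k|\ge2$, and draw $n=\lceil2^{k+1}\ln N\rceil\le2^{k+2}\ln N$
coordinates independently and uniformly. Two distinct members of $V_k$ agree on
all of them with probability at most $e^{-n2^{-k}}\le N^{-2}$, so some choice of
coordinates separates all pairs. Sauer's lemma \citep{sauer1972} states that a
binary class of VC dimension at most $d$ has at most $\sum_{j\le d}\binom nj$
restrictions to $n$ points. Hence, for $0<x\le1$,
\[
N\le\sum_{j\le d}\binom nj\le x^{-d}(1+x)^n\le x^{-d}e^{xn}.
\]
Taking $x=2^{-k-3}$ gives $\ln N\le d(k+3)+\frac12\ln N$, which is the claim.

The set $V_0$ is a single point, so $M(V_0)=0$, and $V_k=V$ once $2^k>m$. By
maximality, each $v\in V_k$, $k\geq 1$, is within Hamming distance $2^{1-k}m$ of
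some $\pi_k(v)\in V_{k-1}$. Applying \eqref{eq:max} to the vectors $v-\pi_k(v)$
gives
\[
M(V_k)-M(V_{k-1})\le\sqrt{8dm(k+3)2^{-k}} .
\]
Summing over $k$ proves Fact~\ref{fact:vc} with
$C=2\sum_{k\ge1}\sqrt{8(k+3)2^{-k}}<\infty$. \qed

\medskip
The sets $V_k$ serve only to avoid a factor $\log(1/\epsilon)$, which
\eqref{eq:source} does not allow. For $m\ge d\ge1$, applying \eqref{eq:max} and
Sauer's lemma directly to $V$ proves \eqref{eq:main} with
$2\sqrt{2d\ln(em/d)/m}$ in place of $C\sqrt{d/m}$. This already removes the factor
$\log^2 m$ from \eqref{eq:sourcecond}.

\end{document}
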